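# The Communication Cost of Distributed Probabilistic Inferencing in Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies inferencing in a Boltzmann machine with $H$ hidden variables and bounded weights, whose $V$ visible variables are measured at the nodes of a network $G$. It shows that every node can obtain the true posterior to accuracy $\epsilon$ with

$$O\big(V\min\{V,\,H\log(H/\epsilon)\}+R_G(H\log V)\big)$$

bits in total, where $R_G$ is the cost of a rent-or-buy tree. It also proves a lower bound for all randomized interactive protocols. The two bounds agree up to a constant factor on every planar or unit-disk network, and up to a factor $O(\log\log V)$ on every network. For fixed $H$ and $\epsilon$, the optimal number of bits per node is $\Theta(\sqrt{\log V})$ on a square grid and $\Theta(\log V)$ on a path. The results also cover the mean-field vector computed by the VIDE algorithm of Mukherjee and Kargupta.

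## 1 Introduction

In a sensor network the evidence for an inferencing problem is scattered over the nodes, and moving it costs energy. Mukherjee and Kargupta [1] proposed VIDE, which performs mean-field inferencing in a Boltzmann machine by pairwise averaging. Their main result [1, Theorem 6.5] bounds the error after $U$ updates:

$$\|\Delta\mu\|\le V\beta\left(1-\frac{8\gamma^*}{V^2}\right)^{\lfloor U/LT\rfloor}.$$

Here $L\ge V-1$ is the number of links, every link is updated in each time window of length $T$, $\gamma^*\le 1/2$ is a step size, and $\beta$ depends on the machine and the data. An update transmits $2H$ real numbers. The bound therefore reaches $\epsilon$ after on the order of $HLTV^2\log(V\beta/\epsilon)/\gamma^*$ numbers have been sent.

Adding rounded values along a spanning tree is much cheaper, and needs $O(H\log(V/\epsilon))$ bits per node for the posterior. We ask for the best trade-off between error and communication that any algorithm can achieve on a given network. Theorem 6.10 answers this up to a constant factor for the usual models of sensor networks. On a square grid with $H\log(V/\epsilon)\le V$, for example, the answer is

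$$\Theta\big(H\log(H/\epsilon)+\sqrt{H\log V}\big)\quad\text{bits per node.}$$

Section 2 defines the problem, and Section 3 discusses earlier work. Section 4 collects the tools we need. Section 5 gives the algorithm, and Section 6 proves the upper and lower bounds. Section 7 evaluates them on common topologies, and Section 8 concludes.

## 2 Motivation and Problem Definition

Consider a fixed network that classifies or localizes a target again and again. The topology and the model stay the same, and only the readings change. Routing can then be prepared once, and the recurring expense is the number of bits sent per inference. This is the quantity we study.

Let $G$ be a connected graph with $V$ nodes, where node $v$ measures a bit $x_v$. Given $x$, the hidden vector $y\in\{0,1\}^H$ has distribution $P_{h(x)}$, where

$$P_h(y)\propto\exp\Big(\sum_{i<j}\theta_{i,j}y_iy_j+\langle h,y\rangle\Big),\qquad h(x)=b+\sum_v w_vx_v .$$

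We call $h$ the *field*; its coordinates are the $\theta^c_{i0}$ of [1]. The *weights* $w_v$ lie in $[-1,1]^H$. The biases $b$ and the couplings $\theta_{i,j}$ are arbitrary reals.

The nodes wish to compute a *target* $F(h(x))$, which is one of the following.

1. The posterior $P_h$, with error measured in total variation distance (TV).
2. The mean-field vector $\mu(h)$ of [1], with error measured in Euclidean norm. It solves $\mu_i=\sigma(\sum_{j>i}\theta_{i,j}\mu_j+h_i)$, where $\sigma(z)=1/(1+e^{-z})$.

A machine is *uncoupled* if all $\theta_{i,j}=0$. Then $P_h$ is the product distribution with means $\mu_i=\sigma(h_i)$.

We use the point-to-point model of [13, 14]. All nodes know $G$, the machine and a public random string $r$. In each round a node decides, from what it has seen, on which links to send a bit and on which links to expect one. The two ends of a link must agree, so silence carries no information. Local computation is free.

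**Distributed Inferencing Problem.** A protocol has *accuracy* $\epsilon$ if, for every $x$, each node outputs a value within $\epsilon$ of $F(h(x))$ with probability at least $2/3$. Its *cost* is the maximum over $x$ of the expected total number of bits sent. We wish to minimize the cost for a given accuracy.

Throughout, $0<\epsilon\le1/3$, $\log$ has base 2, and $c,C$ are positive absolute constants that may change from line to line. We put

$$K=\min\{V,\;H\log(H/\epsilon)\}.$$

## 3 Related Work

VIDE rests on the averaging algorithm of Mehyar et al. [2]. Spectral bounds for randomized gossip are given in [3], and accelerated averaging schemes in [4, 5]. These schemes use each link many times. Tree aggregation [6] uses each tree link once in each direction, and it gives the best general upper bound we know in the literature for our problem. Paskin et al. [7] use spanning trees for junction-tree inferencing. Goel and Estrin [8] treat the choice of an aggregation tree as network design with concave costs, a view that our algorithm adopts. Such results compare routings with one another, and do not bound protocols that code, interact or randomize.

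Lower bounds for in-network computation are known for zero-error computation of symmetric functions [10], and for averaging Gaussian sources under mean-square distortion [11, 12]. Chattopadhyay, Radhakrishnan and Rudra [13] and Chattopadhyay and Rudra [14] prove randomized lower bounds on general graphs for several other functions, typically up to polylogarithmic factors. They add up the traffic across a packing of cuts, and so do we.

Two-party reductions across these cuts are too weak here. For $H=1$ and fixed $\epsilon$, two parties holding the two sides of a cut need only compare $O(1)$ pairs of $O(\log V)$-bit numbers. This takes $O(\log\log V)$ bits [15], whereas we show that a path needs $\Omega(\log V)$ bits per link.

The closest lower bounds concern many-party addition. Viola [16] shows that $k$ players need $\Omega(k\log k)$ bits to test a sum modulo a suitable prime, and Woodruff and Yang [17] prove a direct sum theorem for this problem. Both use the fact that many players whose inputs remain uncertain produce an uncertain sum. We borrow that idea. Our sum is a real vector, however, and the posterior reveals it only near the origin, so we need a different argument. The streaming bound for the coin problem [18] is related in spirit.

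The contributions of this paper are the following.

- A deterministic algorithm whose cost separates into a term for the accuracy and a term for the topology. It approximates the true posterior for arbitrary couplings.
- A lower bound showing that, on a suitable machine, a typical set $B$ of nodes must send out $\Omega(\min\{|B|,H\log V\})$ bits, even at constant accuracy.
- The resulting optimal cost on every planar or unit-disk network, and the optimal cost within $O(\log\log V)$ on all networks.

## 4 Background

### 4.1 Rent-or-Buy Trees

For a link $e$ of a rooted spanning tree, let $s_e$ be the number of nodes below $e$. Define

$$R_G(m)=\min\sum_e\min\{s_e,m\},$$

where the minimum is over rooted spanning trees of $G$. This is the single-sink rent-or-buy problem, which has polynomial-time constant-factor approximations [9]. Clearly $R_G(m)\le V\min\{V,m\}$, and $R_G(am)\le aR_G(m)$ for $a\ge1$.

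### 4.2 Random Partitions

Let $d$ be the hop distance, and let $N(v,t)=\{u:d(u,v)\le t\}$. A partition of the nodes is *$\Delta$-bounded* if each part has diameter at most $\Delta$ under $d$. Let $Q(v)$ denote the part containing $v$.

The *padding constant* $\alpha(G)$ is the infimum of the $\alpha\ge1$ with the following property. For every $\Delta>0$, some random $\Delta$-bounded partition has $\Pr[N(v,\Delta/\alpha)\subseteq Q(v)]\ge1/2$ for all $v$.

We have $\alpha(G)=O(1)$ for graphs excluding a fixed minor, including planar graphs [19, 20], and for graphs of bounded doubling dimension [21]. A unit-disk graph has a planar spanning subgraph that preserves hop distances up to a constant factor [22], so it also has $\alpha(G)=O(1)$.

For general graphs we use a result of Mendel and Naor [23, Lemma 3.1]. For every $\Delta>0$ there is a random $\Delta$-bounded partition such that, for all $v$ and $0<t\le\Delta/8$,

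$$\Pr[N(v,t)\subseteq Q(v)]\ge\left(\frac{|N(v,\Delta/8)|}{|N(v,\Delta)|}\right)^{16t/\Delta}.\tag{1}$$

### 4.3 Protocols and Distributions

We write $\mathrm{Ent}$ for Shannon entropy and $\phi$ for the binary entropy function. The next two standard facts follow by induction on the rounds.

**(F1)** Let $W$ be a set of nodes, and let $\Pi$ be the string of bits entering $W$, ordered by round and link. Then $(r,x_W,\Pi)$ determines everything the nodes of $W$ do. Given $(r,x_W)$, the possible strings $\Pi$ are prefix-free. Hence $\mathrm{Ent}(\Pi\mid r,X_W)\le\mathbb E|\Pi|$ for any random input $X$.

**(F2)** Fix $r$ and a partition of the nodes. The inputs that produce prescribed traffic, round by round, on all links between different parts form a product set over the parts.

Next, let $P,P'$ be product distributions on $\{0,1\}^H$ with mean vectors $p,p'$. Put $z=\|p-p'\|^2$ and $f(y)=\langle p-p',\,y-(p+p')/2\rangle$. Then $\mathbb E_Pf-\mathbb E_{P'}f=z$, and $\mathbb E f^2\le(z+z^2)/4$ under either distribution. The Cauchy–Schwarz inequality gives $z^2\le2\,\mathrm{TV}(P,P')\cdot(z+z^2)/2$, that is,

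$$\mathrm{TV}(P,P')\ge\frac{\|p-p'\|^2}{1+\|p-p'\|^2}.\tag{2}$$

## 5 Inferencing by Gathering and Aggregation

Let $\Gamma\ge1$ satisfy $\mathrm{dist}(F(h),F(h'))\le\Gamma\|h-h'\|_1$ for all $h,h'$.

For the posterior, $P_{h'}(y)\ge e^{-\|h-h'\|_1}P_h(y)$, so $\Gamma=1$ works for all couplings. For the mean-field vector, $|\Delta\mu_i|\le\sum_{j>i}|\theta_{i,j}||\Delta\mu_j|+|\Delta h_i|$. We may thus take $\Gamma$ to be the largest column sum of $(I-\Theta)^{-1}$, where $\Theta$ is the strictly upper triangular matrix with entries $|\theta_{i,j}|$. This is the quantity $\max_kM(k)$ of [1]. It equals 1 for an uncoupled machine.

The following are prepared once, independently of the data.

- Put $\delta=\epsilon/(VH\Gamma)$, and round $w_v/\delta$ to the nearest integer vector $\tilde w_v$. Each coordinate of any partial sum of the $\tilde w_vx_v$ fits in $\ell=\lceil\log(4V/\delta+1)\rceil$ bits. Put $\hat h(x)=b+\delta\sum_v\tilde w_vx_v$.
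- Choose a tree attaining $R_G(H\log(V\Gamma))$.
- Choose a *codebook*: a maximal subset of $\{F(\hat h(x)):x\in\{0,1\}^V\}$ whose pairwise distances exceed $\epsilon/2$.

**Algorithm 1** (for node $v$)

1. Wait for a message from each child.
2. If $v$ is not the root and its subtree has at most $H\ell$ nodes, send the readings of the subtree to the parent, in a fixed order.
3. If $v$ is not the root and its subtree is larger, send the sum of $\tilde w_ux_u$ over the subtree.
4. If $v$ is the root, compute $\hat h(x)$ and select a codeword within $\epsilon/2$ of $F(\hat h(x))$. Otherwise, wait for the index of that codeword from the parent.
5. Pass the index to the children, and output the codeword.

Each tree link carries one message of known length in each direction, so the algorithm also runs asynchronously. For the exact posterior the local computation may be exponential. For the mean-field vector the root can simply broadcast rounded coordinates.

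## 6 Analysis

We first bound the error and cost of Algorithm 1. We then bound from below the cost of delivering the answer and the cost of collecting the evidence. Finally we combine the results.

### 6.1 Error and Cost of the Algorithm

The posterior has $2^H$ entries and the couplings are unbounded, but the codebook is small. The proof uses the classical link between packing and hypothesis testing (see [24]).

**Lemma 6.1** *For either target, a set of values $F(h)$ with pairwise distances greater than $\epsilon/2$ has at most $(10H/\epsilon^2)^{2H}$ elements.*

**Proof** For the mean-field vector, cover $[0,1]^H$ by cubes of side $\epsilon/(2\sqrt H)$. Each cube holds at most one value.

For the posterior, let the values be $P_1,\dots,P_k$ with $k\ge2$. For $j\ne j'$,

$$\sum_y\sqrt{P_j(y)P_{j'}(y)}\le\sqrt{1-\mathrm{TV}(P_j,P_{j'})^2}\le e^{-\epsilon^2/8}.$$

Draw $n=\lceil8\epsilon^{-2}\ln k\rceil$ independent samples from $P_j$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood under $P_{j'}$ is at least that under $P_j$ with probability at most $e^{-n\epsilon^2/8}\le1/k$. So each $P_j$ is the unique maximizer of the likelihood for some sample.

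Likelihood ratios depend only on the sum of the samples, which lies in $\{0,\dots,n\}^H$. Hence $z=k^{1/H}$ satisfies

$$z\le n+1\le8H\epsilon^{-2}\ln z+2\le10H\epsilon^{-2}\sqrt z.\qquad\square$$

**Theorem 6.2** *On every input, Algorithm 1 gives every node the target within $\epsilon$ and sends at most $C\,(VK+R_G(H\log(V\Gamma)))$ bits.*

**Proof** We have $\|\hat h-h\|_1\le HV\delta/2=\epsilon/(2\Gamma)$, so rounding contributes error at most $\epsilon/2$. The codeword in step 4 exists by maximality, and contributes at most another $\epsilon/2$.

The codebook has at most $2^V$ elements and obeys Lemma 6.1, so an index takes at most $CK$ bits. The upward message on link $e$ has length

$$\min\{s_e,H\ell\}\le C\min\{s_e,H\log(V\Gamma)\}+CK.$$

Summing over the tree proves the theorem. $\square$

### 6.2 The Cost of Delivering the Answer

For the lower bounds, fix either target, assume $V\ge2^{25}$, and put $A=2^{21}$. Let $\mathcal C$ be any number such that **every uncoupled machine on $G$ with $H$ hidden variables has a protocol of accuracy $\epsilon$ and cost at most $\mathcal C$.** We first show that such protocols can measure the field near the origin.

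**Lemma 6.3** *Let $h$ be a field with weights in $[0,1/A]^H$. There is a protocol of cost at most $C\mathcal C$ in which each node names an input $x'$, with the following guarantee. For every $x$ and every node, with probability at least $1-10^{-4}$,*

$$\sum_{i\in J}(h_i(x)-h_i(x'))^2\le\frac\epsilon{32},\qquad J=\{i:\min(|h_i(x)|,|h_i(x')|)\le5\}.\tag{3}$$

**Proof** For each integer $s$ with $|s|\le6A$, consider the uncoupled machine with field $Ah-s\mathbf 1$. Run a large constant number of independent copies of its protocol, in interleaved rounds. A node names an input $x'$ such that, for every $s$, more than half of its outputs for $s$ lie within $\epsilon$ of the target at $x'$. If there is none, it names any input.

With probability at least $1-10^{-4}$, the true $x$ qualifies. Then for each $s$ some output is close to both targets, so the targets at $x$ and $x'$ are within $2\epsilon$. Their mean vectors differ by at most $2/3$ in each coordinate, and have squared Euclidean distance at most $6\epsilon$. For the posterior, the last claim follows from (2).

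Fix $i\in J$, and put $u=Ah_i(x)$ and $u'=Ah_i(x')$. By symmetry suppose $|u|\le5A$. If $|u-u'|>5$, some admissible $s$ lies between $u$ and $u'$ at distance at least 2 from both. This is impossible, since $\sigma(2)-\sigma(-2)>2/3$. So some admissible $s$ is within 3 of both. As $\sigma'\ge1/25$ on $[-3,3]$,

$$|u-u'|\le25\,|\sigma(u-s)-\sigma(u'-s)|.$$

Squaring and summing over $i$ and $s$ bounds the left side of (3) by $625(12A+1)\cdot6\epsilon/A^2\le\epsilon/32$. $\square$

**Theorem 6.4** $\mathcal C\ge cVK$.

**Proof** Put $V'=\lfloor V/A\rfloor$, $H'=\min\{H,V'\}$, and

$$k=\min\big\{\lfloor V'/H'\rfloor,\ \lfloor\tfrac12\log(2H'/\epsilon)\rfloor\big\}\ge1.$$

Then $n=H'k$ satisfies $cK\le n\le V'$. Take independent uniform bits $z_{i,l}$ for $i\le H'$ and $l\le k$. Give $z_{i,l}$ to its own group of $A$ nodes, each with weight $2^{-l}/A$ on hidden variable $i$. All other readings, weights and biases are zero. Thus $h_i=\sum_l2^{-l}z_{i,l}\in[0,1)$.

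Run the protocol of Lemma 6.3. Each node estimates $z$ by rounding every $h_i(x')$ to the nearest possible value of $h_i$. When (3) holds, at most $4^{k+1}\epsilon/32\le H'/4$ coordinates are wrong. The expected fraction of wrong bits is therefore below $0.26$. By Fano's inequality and concavity of $\phi$, the estimate carries at least $n(1-\phi(0.26))\ge n/6$ bits of information about $z$.

By (F1), node $v$ receives at least $n/6-\mathrm{Ent}(X_v)$ bits in expectation. The total is at least $Vn/6-An\ge Vn/12$. $\square$

### 6.3 The Cost of Collecting the Evidence

Under uniform inputs the field is usually large, and the posterior then says little about it. We will use a Gaussian factor to hold the field near the origin. This makes the readings dependent, so their fluctuations could conceivably cancel. The next lemma limits such cancellation, with a constant that is independent of the dimension and of the number of summands.

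**Lemma 6.5** *Let $\omega=(\omega_1,\dots,\omega_n)$ range over a finite product set, and let $S(\omega)=s_0+\sum_jY_j(\omega_j)$ take values in a Euclidean space. Suppose the range of each $Y_j$ has diameter at most $1/4$. Let $\nu(\omega)\propto e^{-\|S(\omega)\|^2/2}$, and suppose $\nu(\|S-a\|\le1/4)\ge0.99$ for some $a$. Then there is a point $\omega^*$ with*

$$\mathbb E_\nu\sum_j\|Y_j(\omega_j)-Y_j(\omega_j^*)\|^2\le9.$$

**Proof** The distribution $\pi(\omega)\propto e^{-\langle a,S(\omega)\rangle}$ is a product distribution, and

$$\nu=Z^{-1}e^{-\|S-a\|^2/2}\,\pi,\qquad Z=\mathbb E_\pi e^{-\|S-a\|^2/2}.$$

Let $E_0=\{\|S-a\|\le1/4\}$ and $E_1=\{1/4<\|S-a\|\le1\}$. Then $\pi(E_0)\ge0.99Z$ and $\pi(E_1)\le0.01\sqrt e\,Z$.

We show that $\pi$ is concentrated too, by a form of the reflection principle. Draw $\omega,\omega'$ independently from $\pi$. Put

$$D_k=\sum_{j\le k}\big(Y_j(\omega'_j)-Y_j(\omega_j)\big),$$

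and let $\tau$ be the first $k$ with $\|D_k\|>1/2$. If $\tau$ exists, then $\|D_\tau\|\le3/4$. Exchanging the first $\tau$ coordinates of $\omega$ and $\omega'$ negates $D_1,\dots,D_\tau$, so it preserves both $\tau$ and the measure. It replaces $S(\omega)$ by $S(\omega)+D_\tau$, and hence moves any $\omega\in E_0$ into $E_1$.

If $\omega\in E_0$ and $\|S(\omega')-a\|>3/4$, then $\tau$ exists. Consequently,

$$\pi(\|S-a\|>3/4)\le\pi(E_1)/\pi(E_0)\le1/50.$$

It follows that $Z\ge0.98e^{-9/32}\ge1/2$, and so $\nu\le2\pi$. It also follows that $\Pr[\|D_n\|>3/2]\le1/25$.

The increments of $D_n$ are independent and symmetric, with norm at most $1/4$. Put $\xi=\mathbb E\|D_n\|^2$. Expanding the fourth power gives $\mathbb E\|D_n\|^4\le3\xi^2+\xi/16$. If $\xi>9/2$, the Paley–Zygmund inequality would give

$$\Pr[\|D_n\|>3/2]\ge\Pr[\|D_n\|^2>\xi/2]\ge1/16,$$

a contradiction. Thus $\sum_j\mathbb E\|Y_j(\omega_j)-Y_j(\omega_j')\|^2=\xi\le9/2$. Drawing $\omega$ from $\nu$ instead at most doubles this expectation. Take $\omega^*$ to be the best value of $\omega'$. $\square$

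From here through Lemma 6.9, assume $H\le V^{1/10}$. Put

$$q=\lfloor\tfrac1{10}\log V\rfloor,\qquad m=Hq.$$

Then $2\le m\le V^{1/5}$, $H\log V\le20m$, and $mH4^q\le\sqrt V$.

A *coloring* gives each node one of the $m$ colors $(i,l)$, with $1\le i\le H$ and $1\le l\le q$. A node of color $(i,l)$ *feeds* hidden variable $i$: it has weight $2^{-l}/(A\sqrt H)$ on that variable, and weight zero on the others. Define the field and the input distribution by

$$h(x)=\sum_vw_v(x_v-\tfrac12),\qquad \nu(x)\propto e^{-\|h(x)\|^2/2}.$$

Let $\kappa(B)$ be the number of colors that occur in a set $B$ of nodes.

**Theorem 6.6** *Fix a coloring, and run the protocol of Lemma 6.3 on $X\sim\nu$. Let $B_1,\dots,B_n$ be disjoint nonempty sets of nodes, and let $\Pi_j$ be the string of bits leaving $B_j$. Then*

$$\sum_j\mathbb E|\Pi_j|\ge\frac12\sum_j\kappa(B_j)-C\sqrt V.$$

**Proof** Fix a node $o$. We discard the set containing $o$, if there is one, which changes the right side by at most $m$. Write $\kappa_j=\kappa(B_j)$, and choose $B'_j\subseteq B_j$ with exactly one node of each color present.

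*Step 1: the input distribution.* Under uniform inputs, $h_i$ is the endpoint of a walk with independent symmetric steps of size less than $1/2$. For an integer $t\ge4$, reflect the walk after it first exceeds $t/2$. This maps $\{t<h_i\le t+1\}$ injectively into $\{|h_i|\le1\}$. Since $\nu$ factors over the hidden variables,

$$\nu(|h_i|>4)\le2\sqrt e\sum_{t\ge4}e^{-t^2/2}<0.002.\tag{4}$$

If $v$ feeds $i$ and $|h_i(x)|\le4$, then flipping $x_v$ changes $\nu(x)$ by a factor between $1/2$ and $2$. So the entropy of $X_v$ given all other readings is at least $0.998\,\phi(1/3)>0.9$. Let $Z_j$ consist of $r$ and all readings outside $B_j'$. The chain rule gives

$$\mathrm{Ent}(X_{B'_j}\mid Z_j)\ge0.9\,\kappa_j.\tag{5}$$

*Step 2: conditioning on the traffic.* Let $x'$ be the input named by $o$. Put $a=h(x')$ and $I=\{i:|a_i|\le5\}$. When (3) holds at $o$, we have $\|h_I(X)-a_I\|\le1/4$, and $I$ contains every $i$ with $|h_i(X)|\le4$. By (4),

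$$\Pr[i\notin I]\le0.01\quad\text{for every }i.\tag{6}$$

Let $B_j''$ be the set of nodes in $B'_j$ that feed a variable in $I$. Define the *view* $\Omega$ to consist of:

- the string $r$, the readings outside $\bigcup_jB'_j$, and the traffic in both directions on all links leaving the sets $B_j$;
- the readings in $\bigcup_j(B'_j\setminus B''_j)$.

The first item determines $a$ and $I$, because $o$ lies outside every $B_j$. By (F2), the remaining readings $(x_{B''_1},\dots,x_{B''_n})$ consistent with a view form a product set. The coordinates $h_i$ with $i\notin I$ are constant on this set. The conditional distribution given the view is therefore proportional to $e^{-\|h_I\|^2/2}$.

*Step 3: the view determines most readings.* Call a view *good* if, conditionally on it, (3) fails at $o$ with probability at most $0.01$. By Markov's inequality, the view is good with probability at least $0.99$.

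For a good view, apply Lemma 6.5 with $S=h_I$ and $Y_j=\sum_{v\in B''_j}w_vx_v$. The colors in $B''_j$ are distinct, so the range of $Y_j$ has diameter at most $1/A$. By uniqueness of binary expansions, different values of $x_{B''_j}$ give values of $Y_j$ at distance at least $2^{-q}/(A\sqrt H)$. The lemma thus gives a guess for the readings, depending only on the view, such that the expected number of wrongly guessed sets is at most $9A^2H4^q$. On other views we guess arbitrarily.

Let $p_j$ be the probability that the guess for $X_{B_j'}$ is wrong. Then $p_j\le0.01+p'_j$, where $p'_j\ge0$ and $\sum_jp'_j\le9A^2H4^q$. Fano's inequality and the bound $\phi(p)\le0.1+4p$ give

$$\mathrm{Ent}(X_{B'_j}\mid\Omega)\le\phi(p_j)+p_j\kappa_j\le0.15\,\kappa_j+5mp'_j.\tag{7}$$

*Step 4: counting bits.* By (F1), the pair $(Z_j,\Pi_j)$ determines everything done outside $B_j$. In particular it determines the first item of the view, and hence $I$. The only part of $\Omega$ still missing is the readings in $B'_j\setminus B''_j$. By (6), their expected number is at most $0.01\kappa_j$. Therefore

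$$\mathrm{Ent}(X_{B'_j}\mid Z_j)\le\mathbb E|\Pi_j|+0.01\,\kappa_j+\mathrm{Ent}(X_{B'_j}\mid\Omega).$$

With (5) and (7), this gives $\mathbb E|\Pi_j|\ge\kappa_j/2-5mp'_j$. Sum over $j$ and use $mH4^q\le\sqrt V$. $\square$

### 6.4 From Sets of Nodes to the Whole Network

Let $\partial B$ be the set of links with exactly one end in $B$. A *layering* $\mathcal L$ is a finite list of families $\mathcal B_s$, each consisting of disjoint sets of nodes, together with weights $\lambda_s\ge0$. We require that every link $e$ satisfy

$$\sum_s\lambda_s\,|\{B\in\mathcal B_s:e\in\partial B\}|\le1.$$

Its *size* is $\sum_s\lambda_s$, and its *value* is

$$\mathrm{val}(\mathcal L)=\sum_s\lambda_s\sum_{B\in\mathcal B_s}\min\{|B|,m\}.$$

**Lemma 6.7** *Every layering of size at most $4m$ has value at most $C\mathcal C$.*

**Proof** A uniformly random coloring has $\mathbb E\kappa(B)\ge(1-1/e)\min\{|B|,m\}$. So some coloring satisfies $\sum_s\lambda_s\sum_{B\in\mathcal B_s}\kappa(B)\ge\mathrm{val}(\mathcal L)/2$. Fix it.

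The protocol and the input distribution in Theorem 6.6 depend only on the coloring. We may therefore add its inequalities for the families $\mathcal B_s$, with weights $\lambda_s$. Each transmitted bit is counted with total weight at most 1, so

$$C\mathcal C\ge\mathrm{val}(\mathcal L)/4-Cm\sqrt V.$$

Finally, $m\sqrt V\le V\le C\mathcal C$ by Theorem 6.4. $\square$

Let $\rho(v)$ be the least integer with $|N(v,\rho(v))|\ge m$. Then $1\le\rho(v)<m$ and $|\rho(u)-\rho(v)|\le d(u,v)$. We construct two layerings. The first pays for the links that carry sums. It uses greedy centers in the style of [25] and moat growing as in [26, 14].

**Lemma 6.8** *There is a layering $\mathcal L_1$ of size $4m$ with*

$$R_G(m)\le6\,\mathrm{val}(\mathcal L_1)+4\sum_v\rho(v).$$

*Also, $R_G(m)\le13V\max_v\rho(v)$.*

**Proof** Scan the nodes in order of nondecreasing $\rho$. Make $v$ a *center* if no earlier center is within distance $4\rho(v)$. Every node $v$ is then within $4\rho(v)$ of a center. Distinct centers $u,u'$ satisfy

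$$\mathrm{gap}(u,u'):=d(u,u')-\rho(u)-\rho(u')>d(u,u')/2>2.$$

Suppose a subtree with $k$ links connects the centers. Root it at a center, and attach all other nodes to it by a shortest-path forest. This gives

$$R_G(m)\le mk+4\sum_v\rho(v).\tag{8}$$

For integers $0\le t<4m$, let $\mathcal B_t$ consist of the connected components induced by $\bigcup_uN(u,\rho(u)+t)$, where $u$ ranges over the centers. Give each family weight 1. A link leaving such a component joins nodes at distances $t$ and $t+1$ from $\bigcup_uN(u,\rho(u))$, so it is counted only once. Each component has at least $m$ nodes. We obtain a layering of value $m\sum_t|\mathcal B_t|$.

Let $n_s$ be the number of components of the graph on the centers that joins pairs with gap at most $s$. Then $n_s$ is nonincreasing, $n_0=n_1$, and $n_{2t+1}=|\mathcal B_t|$. Also $n_s=1$ for $s>8m$, since for $t\ge4m$ the balls cover $G$. A minimum spanning tree of the centers under the gap weights has weight

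$$\sum_{s\ge0}(n_s-1)\le3\sum_t|\mathcal B_t|.$$

Distances are at most twice the gaps, so we can take $k\le6\sum_t|\mathcal B_t|$ in (8). This proves the first claim.

For the second, put $\bar\rho=\max_v\rho(v)$. The balls $N(u,\rho(u))$ around the centers are disjoint, so there are at most $V/m$ centers. Adjacent nodes have nearest centers within $8\bar\rho+1\le9\bar\rho$ of each other. So we can take $k\le9\bar\rho V/m$ in (8). $\square$

The second layering pays for the links that carry raw readings. Define

$$\zeta=2+\frac{\log V}{\log(H/\epsilon)},\qquad g=\min\{\alpha(G),\ \log\zeta\}\ge1.$$

**Lemma 6.9** *There is a layering $\mathcal L_2$ of size at most $m$ with*

$$\sum_v\rho(v)\le VK+Cg\,\mathrm{val}(\mathcal L_2).$$

**Proof** For each $k\ge0$ with $2^k\le m$, let $W_k=\{v:2^k\le\rho(v)<2^{k+1}\}$ and $\Delta_k=2^{k-1}$. Take a random $\Delta_k$-bounded partition, to be specified below, and keep the parts that meet $W_k$. A kept part lies in $N(v,\Delta_k)$ for some $v\in W_k$, so it has fewer than $m$ nodes.

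For $u$ in a kept part $Q$, let $\mathrm{dep}_k(u)$ be the distance from $u$ to the complement of $Q$. It is at most $\lfloor\Delta_k\rfloor+1\le2^k$. For each $k$, each outcome of the partition, and each integer $0\le t<2^k$, form the family of the nonempty sets

$$Q_t=\{u\in Q:\mathrm{dep}_k(u)>t\},\qquad Q\text{ kept}.$$

Its weight is one sixth of the probability of that outcome. The total weight is at most $m/3$.

We check the condition on links. Fix a link $uu'$, a scale $k$ and a partition. There is at most one pair $(Q,t)$ with $u\in Q_t$ and $u'\notin Q_t$. If there is one, then $u$ is within $\Delta_k$ of $W_k$, so $2^{k-1}\le\rho(u)<2^{k+2}$. This allows at most three values of $k$. Counting both ends, the link receives total weight at most 1.

Since $\sum_t|Q_t|=\sum_{u\in Q}\mathrm{dep}_k(u)$, we have

$$\mathrm{val}(\mathcal L_2)\ge\frac16\sum_k\sum_{v\in W_k}\mathbb E\,\mathrm{dep}_k(v).$$

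Nodes with $\rho(v)<K$ contribute at most $VK$ to $\sum_v\rho(v)$. As $\Delta_k>\rho(v)/4$ on $W_k$, it suffices to arrange that $\mathbb E\,\mathrm{dep}_k(v)\ge c\Delta_k/g$ for every $v\in W_k$ with $\rho(v)\ge K$.

If $g=\alpha(G)$, the partitions in the definition of $\alpha(G)$ do this. Otherwise use the partitions in (1). We have $|N(v,\Delta_k)|<m$. By connectivity, $|N(v,\Delta_k/8)|\ge\Delta_k/8\ge K/32$. Also $K\le\rho(v)<V$ forces $K=H\log(H/\epsilon)$. Hence

$$\frac{|N(v,\Delta_k)|}{|N(v,\Delta_k/8)|}\le\frac{32q}{\log(H/\epsilon)}\le4(\zeta-2)\le\zeta^2.$$

By (1), $\mathrm{dep}_k(v)>\Delta_k/(32\log\zeta)$ with probability at least $1/2$. $\square$

We now combine these results into the main theorem. The restriction on $H$ is dropped.

**Theorem 6.10** *There are absolute constants $c,C,V_0>0$ with the following property. Let $G$ be a connected network with $V\ge V_0$ nodes, let $H\ge1$, and let $0<\epsilon\le1/3$. Put $K=\min\{V,H\log(H/\epsilon)\}$.*

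*(a) For every machine, a deterministic protocol gives every node the true posterior within total variation distance $\epsilon$, using at most*

$$C\big(VK+R_G(H\log V)\big)$$

*bits. It achieves $\|\Delta\mu\|\le\epsilon$ for the mean-field vector within the same bound, with $\log V$ replaced by $\log(V\Gamma)$.*

*(b) For either target there is an uncoupled machine, hence one with $\Gamma=1$, for which every randomized protocol of accuracy $\epsilon$ has cost at least*

$$c\big(VK+R_G(H\log V)/g\big).$$

*Here $g=O(1)$ for planar networks, unit-disk networks, networks excluding a fixed minor, and networks of bounded doubling dimension. On every network $g=O(\log\log V)$, and $g=O(1)$ if $H/\epsilon\ge V^{\Omega(1)}$.*

**Proof** Part (a) is Theorem 6.2. For part (b), Theorem 6.4 gives $VK\le C\mathcal C$. If $H>V^{1/10}$, then

$$R_G(H\log V)\le V\min\{V,H\log V\}\le10VK.$$

If $H\le V^{1/10}$, then Lemmas 6.7 and 6.9 give

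$$\sum_v\rho(v)\le Cg\,\mathcal C.\tag{9}$$

Lemmas 6.7 and 6.8 then give $R_G(H\log V)\le20R_G(m)\le Cg\,\mathcal C$.

In both cases $\mathcal C\ge c(VK+R_G(H\log V)/g)$. This holds for every number $\mathcal C$ that suffices for all uncoupled machines. So some uncoupled machine needs at least half this amount. The estimates of $g$ follow from its definition and Section 4.2. $\square$

Part (a) can be put in the form of [1, Theorem 6.5]. With a budget of $n\ge CR_G(H\log(V\Gamma))$ bits,

$$\|\Delta\mu\|\le H\,2^{-cn/(HV)}$$

whenever the right side is at most $1/3$. Halving this bound takes $O(HV)$ further bits. Halving the bound of [1] takes on the order of $HLTV^2/\gamma^*$ real numbers.

### 6.5 Energy Analysis

Suppose, as in [1], that each unit of communication consumes a fixed amount of energy, and take the unit to be one bit. Multiplying the bounds of Theorem 6.10 by that amount bounds the energy of one inference from both sides. The energy estimate in [1, Theorem 6.6] comes from inverting an upper bound on the error, so it describes an amount that suffices for VIDE. Part (b) gives an amount that every algorithm must spend.

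## 7 Scalability

The experiments in [1] suggest that communication per node grows slowly with the size of the network. We can now determine the best possible worst-case growth.

**Corollary 7.1** *Let $V\ge V_0$ and $M=\min\{V,H\log V\}$. For the posterior of a worst-case machine, the optimal cost divided by $V$ is as follows.*

| Network | Bits per node | For fixed $H$ and $\epsilon$ |
|---|---|---|
| Path or ring | $\Theta(K+M)$ | $\Theta(\log V)$ |
| Cubic grid of fixed dimension $k$ | $\Theta(K+M^{1/k})$ | $\Theta((\log V)^{1/k})$ |
| Complete binary tree | $\Theta(K+\log M)$ | $\Theta(\log\log V)$ |
| Bounded diameter | $\Theta(K)$ | $\Theta(1)$ |

**Proof** If $H>V^{1/10}$, then $M\le10K$, and Theorem 6.10 gives $\Theta(K)$ in every row. Otherwise $m=\Theta(M)$. In the four rows, $\rho(v)$ has order $m$, $m^{1/k}$, $\log m$ and $1$ respectively, uniformly in $v$. The upper bounds follow from Theorem 6.10(a) and the second claim of Lemma 6.8. The lower bounds follow from Theorem 6.4 and, in the first three rows, from (9) with $g=O(1)$. $\square$

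**Remark.** No network needs more than $O(K+M)$ bits per node. The best bound on the total cost that depends only on $V$, $H$ and $\epsilon$ is therefore $\Theta(V\min\{V,H\log(V/\epsilon)\})$. On a grid, no algorithm has bounded cost per node, even with one hidden variable and $\epsilon=1/3$.

## 8 Conclusion and Future Work

We have determined, up to a constant factor, the communication needed for Boltzmann machine inferencing on every planar or unit-disk network. An optimal strategy forwards raw readings until their sum is shorter to describe, aggregates from there, and broadcasts a short description of the answer. In the worst case, interaction, coding and randomization cannot improve on it by more than a constant factor.

Three questions remain. On general networks a gap of $O(\log\log V)$ is left open. Layerings alone cannot close it on bounded-degree expanders, where cut conditions are known to underestimate rent-or-buy costs [27]. For the mean-field vector, our bounds match when $\Gamma$ is polynomial in $V$, but we do not know the right dependence on larger $\Gamma$. Finally, Algorithm 1 needs a prepared tree, which VIDE does not, and the optimal cost on a changing network is unknown to us.

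## References

[1] S. Mukherjee, H. Kargupta. Distributed Probabilistic Inferencing in Sensor Networks using Variational Approximation. *J. Parallel and Distributed Computing*, 2008.

[2] M. Mehyar, D. Spanos, J. Pongsajapan, S. Low, R. Murray. Asynchronous Distributed Averaging on Communication Networks. *IEEE/ACM Trans. Networking*, 2007.

[3] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized Gossip Algorithms. *IEEE Trans. Information Theory*, 2006.

[4] A. Olshevsky. Linear Time Average Consensus and Distributed Optimization on Fixed Graphs. *SIAM J. Control and Optimization*, 2017.

[5] M. Even et al. Continuized Accelerations of Deterministic and Stochastic Gradient Descents, and of Gossip Algorithms. *NeurIPS*, 2021.

[6] S. Madden, M. Franklin, J. Hellerstein, W. Hong. TAG: A Tiny Aggregation Service for Ad-Hoc Sensor Networks. *OSDI*, 2002.

[7] M. Paskin, C. Guestrin, J. McFadden. A Robust Architecture for Distributed Inference in Sensor Networks. *IPSN*, 2005.

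[8] A. Goel, D. Estrin. Simultaneous Optimization for Concave Costs: Single Sink Aggregation or Single Source Buy-at-Bulk. *SODA*, 2003.

[9] A. Gupta, A. Kumar, T. Roughgarden. Simpler and Better Approximation Algorithms for Network Design. *STOC*, 2003.

[10] H. Kowshik, P. R. Kumar. Optimal Function Computation in Directed and Undirected Graphs. *IEEE Trans. Information Theory*, 2012.

[11] H. Su, A. El Gamal. Distributed Lossy Averaging. arXiv:0901.4134.

[12] Y. Yang, P. Grover, S. Kar. Rate Distortion for Lossy In-network Function Computation: Information Dissipation and Sequential Reverse Water-Filling. arXiv:1601.06224.

[13] A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology Matters in Communication. *FOCS*, 2014.

[14] A. Chattopadhyay, A. Rudra. The Range of Topological Effects on Communication. *ICALP*, 2015. arXiv:1504.06602.

[15] N. Nisan. The Communication Complexity of Threshold Gates. *Combinatorics, Paul Erdős is Eighty*, 1993.

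[16] E. Viola. The Communication Complexity of Addition. *Combinatorica*, 2015.

[17] D. Woodruff, G. Yang. Separating k-Player from t-Player One-Way Communication, with Applications to Data Streams. *ICALP*, 2019. arXiv:1905.07135.

[18] M. Braverman, S. Garg, D. Woodruff. The Coin Problem with Applications to Data Streams. *FOCS*, 2020.

[19] P. Klein, S. Plotkin, S. Rao. Excluded Minors, Network Decomposition, and Multicommodity Flow. *STOC*, 1993.

[20] S. Rao. Small Distortion and Volume Preserving Embeddings for Planar and Euclidean Metrics. *SoCG*, 1999.

[21] A. Gupta, R. Krauthgamer, J. Lee. Bounded Geometries, Fractals, and Low-Distortion Embeddings. *FOCS*, 2003.

[22] N. Catusse, V. Chepoi, Y. Vaxès. Planar Hop Spanners for Unit Disk Graphs. *ALGOSENSORS*, 2010.

[23] M. Mendel, A. Naor. Ramsey Partitions and Proximity Data Structures. *J. European Mathematical Society*, 2007. arXiv:cs/0511084.

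[24] Y. Yang, A. Barron. Information-Theoretic Determination of Minimax Rates of Convergence. *Annals of Statistics*, 1999.

[25] R. Mettu, C. G. Plaxton. The Online Median Problem. *SIAM J. Computing*, 2003.

[26] M. Goemans, D. Williamson. A General Approximation Technique for Constrained Forest Problems. *SIAM J. Computing*, 1995.

[27] N. Goyal, N. Olver, F. B. Shepherd. Dynamic vs Oblivious Routing in Network Design. arXiv:1309.4140.
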